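# A Short Proof of the Convergence of the Stochastic Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the non-asymptotic mean square bound of Rosasco, Villa and Vũ for the relaxed stochastic proximal gradient algorithm in a Hilbert space. Moving a linear term from one summand of the objective to the other reduces the analysis of one iteration to two elementary inequalities. A single telescoping sum then handles all step-sizes $c_1n^{-\theta}$, $0<\theta\le1$. Our constants are no larger than the original ones, once a misprint in the latter is corrected. The two almost sure convergence theorems of the same paper follow from the same one-step estimate, the second without its weak continuity hypothesis.

## 1. Introduction

The proximal gradient algorithm minimizes a sum $L+R$ of convex functions by alternating a gradient step for the smooth term $L$ with a proximal step for $R$. In statistical learning $L$ is typically an expectation, and its gradient is replaced by a random estimate. Rosasco, Villa and Vũ [12] studied the iterates of the resulting method, without averaging and with a variance that may grow with the gradient.

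Their main result [12, Theorem 3.2] is an explicit bound on the mean square distance to the solution of a strongly convex problem. For suitable step-sizes it gives the rate $O(1/n)$. They also prove two almost sure convergence theorems. This paper gives an elementary proof of all three results.

### 1.1. Contribution and Previous Work

A mean square bound of this type is proved by first deriving, and then solving, a recursion
$$s_{k+1}\le(1-\eta_k)s_k+\tau\eta_k^2,\qquad \eta_k=ck^{-\theta}.$$
We simplify both stages.

In [12] the recursion is derived from the fixed point characterization of the solution, the cocoercivity of the proximity operator, and the Baillon–Haddad theorem. We instead transfer a linear function from $L$ to $R$, so that the solution minimizes each term separately. It then suffices to compare each function with its minimum value, and none of those three tools is needed. Subtracting a tangent from $L$ is a classical device [10, Theorem 2.1.5], common in stochastic optimization [15, 6, 5]. Here it also takes care of the proximal step.

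The main simplification is in the second stage. Following Bach and Moulines [1], the proof in [12] expands the recursion into a sum of products. It estimates these separately for $\theta=1$ and $\theta<1$, in the latter case after splitting the sum into two parts that need different arguments. The other standard route goes back to Chung [3] and compares $s_k$ with a multiple of $\eta_k$. The shortest non-asymptotic version we know is that of Jiang, Li, Milzarek and Qiu [7]. Their explicit bound [7, Lemma 2.4] requires $c>1$ if $\theta=1$, and a starting index larger than $(\theta/c)^{1/(1-\theta)}$ if $\theta<1$. It therefore does not cover the whole range of [12].

We observe that the *excess of $s_k$ over a constant level*, suitably weighted, telescopes. This gives one inequality, valid for all $c$ and $\theta$, and the two cases of the theorem are two choices of the level. No products have to be estimated, and no comparison sequence has to be guessed. Subtracting a constant level (see [16] and [7, Lemma 2.5]) and weighted telescoping (see, e.g., [13]) are both known devices. Our contribution is to combine them so as to obtain the full explicit bound.

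For almost sure convergence, [12] uses random quasi-Fejér sequences and the supermartingale convergence theorem; the Robbins–Siegmund theorem [11] is the usual alternative. We follow the idea of Neri, Pischke and Powell [9] that Ville's maximal inequality [14] is enough when the limit is known, and we prove the form we need in a few lines.

Recent work on merely convex problems includes last-iterate bounds for the objective values [4] and convergence of the iterates in Euclidean spaces [8]. We do not treat those questions.

Section 2 describes the setting, Section 3 states the results, and Section 4 contains the proofs. The theorems carry the same numbers as in the arXiv version of [12], to which all our comparisons refer.

**Notation and basic definitions.** Let $\mathcal H$ be a real separable Hilbert space, with weak convergence denoted by $\rightharpoonup$. We write $x_+=\max\{x,0\}$. The proper lower semicontinuous convex functions on $\mathcal H$ form the class $\Gamma_0(\mathcal H)$. For $F$ in this class, $\operatorname{prox}_F z$ is the minimizer of $F+\frac12\|\cdot-z\|^2$. For $\kappa\ge0$, we call $F$ $\kappa$-strongly convex if $F-\frac\kappa2\|\cdot\|^2$ is convex.

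We use two textbook inequalities [2]. If $F$ is $\kappa$-strongly convex and $x$ minimizes $F$, then
$$F(v)\ge F(x)+\tfrac\kappa2\|v-x\|^2\qquad(v\in\mathcal H).\tag{1.1}$$
If $F$ has a $\beta$-Lipschitz gradient, then
$$F(v)\le F(x)+\langle\nabla F(x),v-x\rangle+\tfrac\beta2\|v-x\|^2\qquad(x,v\in\mathcal H).\tag{1.2}$$

## 2. Problem setting and examples

We recall the framework of [12], and then give an example that will be used to discuss the constants.

### 2.1. Problem

**Problem 2.1.** Minimize $L+R$ over $\mathcal H$, where $R\in\Gamma_0(\mathcal H)$ and $L\colon\mathcal H\to\mathbb R$ is convex with a $\beta$-Lipschitz gradient, $\beta>0$. A minimizer is assumed to exist. We fix one, $\overline w$, and put $g=\nabla L(\overline w)$.

**Algorithm 2.2 (SPG).** The data are step-sizes $\gamma_n>0$, relaxation parameters $\lambda_n\in[0,1]$, and square integrable $\mathcal H$-valued random vectors $w_1,\mathrm G_1,\mathrm G_2,\dots$. For $n\ge1$,
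$$y_n=\operatorname{prox}_{\gamma_nR}(w_n-\gamma_n\mathrm G_n),\qquad w_{n+1}=(1-\lambda_n)w_n+\lambda_ny_n .$$

**Condition 2.3.** Let $\mathcal A_n$ be the $\sigma$-algebra generated by $w_1,\dots,w_n$. Let $\sigma$, $\epsilon$ and $\alpha_n$ be positive numbers, and put $\chi_n^2=\lambda_n\gamma_n^2(1+2\alpha_n\|g\|^2)$. We consider the following hypotheses, the first three for all $n\ge1$.

- (A1) $\mathbb E[\mathrm G_n\mid\mathcal A_n]=\nabla L(w_n)$.
- (A2) $\mathbb E[\|\mathrm G_n-\nabla L(w_n)\|^2\mid\mathcal A_n]\le\sigma^2(1+\alpha_n\|\nabla L(w_n)\|^2)$.
- (A3) $\gamma_n\beta(1+2\sigma^2\alpha_n)\le1-\epsilon$.
- (A4) $\sum_n\lambda_n\gamma_n=+\infty$ and $\sum_n\chi_n^2<+\infty$.

### 2.2. Special cases

With $\lambda_n=1$, SPG is the stochastic gradient method if $R=0$, and its projected version if $R$ is the indicator function of a closed convex set. In the first case $g=0$. In general $g\neq0$, and (A2) then allows noise of size $\|g\|$ at the solution itself.

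**Example 1.** On $\mathcal H=\mathbb R$, let $L(w)=w^2/2+bw$ and $R(w)=-bw$, with $b>0$. Then $\overline w=0$, $g=b$, $\beta=1$ and $\operatorname{prox}_{\gamma R}z=z+\gamma b$.

Take $w_1=0$, $\lambda_n=1$ and $\gamma_n=1/(6n)$. Use exact gradients, except that $\mathrm G_5=\nabla L(w_5)+b\xi$, where $\xi$ is a uniform random sign. Then $w_1=\dots=w_5=0$ and $w_6=-b\xi/30$. Conditions (A1)–(A3) hold with $\sigma=\alpha_n=1$ and $\epsilon=1/2$.

## 3. Main results and discussion

We state the bound in expectation first and the almost sure results second.

### 3.1. Convergence in Expectation of SPG algorithm

**Assumption 3.1.** There are $\mu,\nu\ge0$, not both zero, such that $L$ is $\mu$-strongly convex and $R$ is $\nu$-strongly convex.

For $r\in\mathbb R$ and $x>0$, put
$$\varphi_r(x)=\int_1^x v^{r-1}\,dv .$$
This equals $(x^r-1)/r$ if $r\ne0$, and $\log x$ if $r=0$.

**Theorem 3.2.** *Let (A1)–(A3) and Assumption 3.1 hold. Suppose that $\lambda_n\ge\underline\lambda>0$, $\alpha_n\le\overline\alpha$ and $\gamma_n=c_1n^{-\theta}$ for all $n$, where $c_1>0$ and $\theta\in\,]0,1]$. Put*
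$$t=1-2^{\theta-1},\qquad c=\frac{2c_1\underline\lambda(\nu+\mu\epsilon)}{(1+\nu)^2},\qquad \tau=\frac{\sigma^2c_1^2(1+2\overline\alpha\|g\|^2)}{c^2}.$$
*Let $n_0\ge2$ be any integer with $\max\{c,c_1\}n_0^{-\theta}\le1$, and let $s_n=\mathbb E[\|w_n-\overline w\|^2]$. Then, for all $n\ge2n_0$,*
$$
s_{n+1}\le
\begin{cases}
\big(\tau c^2\varphi_{1-2\theta}(n)+s_{n_0}\big)\exp\Big(-\dfrac{ct(n+1)^{1-\theta}}{1-\theta}\Big)+\dfrac{2^\theta\tau c}{n^\theta}&\text{if }\theta<1,\\[3mm]
s_{n_0}\Big(\dfrac{n_0}{n+1}\Big)^c+\dfrac{2^c\tau c^2}{(n+1)^c}\,\varphi_{c-1}(n)&\text{if }\theta=1.
\end{cases}\tag{3.1}
$$

**Corollary 3.3.** *In the setting of Theorem 3.2, $s_n=O(n^{-\theta})$ if $\theta<1$, and $s_n=O(n^{-\min\{c,1\}})$ if $\theta=1$.*

The hypotheses and the constants $t$ and $c$ are those of [12, Theorem 3.2], where $n_0$ is the least admissible integer. For $\theta<1$, the bound stated there is weaker than (3.1) in two places. It multiplies $s_{n_0}$ by $\exp(cn_0/(1-\theta))$, and it has $(n-2)^\theta$ in place of $n^\theta$. The only other difference is the value of $\tau$.

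**Remark 1.** The constant printed in [12] is $2\sigma^2c_1^2(1+\overline\alpha\|g\|)/c^2$. It lacks the square on $\|g\|$ that appears in the underlying estimate [12, (4.7)].

The square is necessary. In Example 1 we have $\mu=1$, $\nu=0$, $c=c_1=1/6$, $n_0=2$ and $s_2=0$. At $n=5$ the printed bound would read $b^2/900\le K(1+b)$, with $K$ independent of $b$. This is false for large $b$.

Our $\tau$ is always smaller than the corrected constant $2\sigma^2c_1^2(1+\overline\alpha\|g\|^2)/c^2$. It is also smaller than the printed one when $\|g\|\le1$. Since the right-hand side of (3.1) increases with $\tau$, Theorem 3.2 contains the corrected theorem in full.

### 3.2. Almost sure convergence of SPG algorithm

Assumption 3.1 is not in force in this subsection. Put
$$\Delta(w)=\langle\nabla L(w)-g,\;w-\overline w\rangle .$$
Uniform convexity of $L$ at $\overline w$ provides a nondecreasing function $\phi\ge0$, vanishing only at $0$, such that $\Delta(w)\ge\phi(\|w-\overline w\|)$ for all $w$. As in [12], we use only this inequality.

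**Theorem 3.4.** *If (A1)–(A4) hold and $L$ is uniformly convex at $\overline w$, then $w_n\to\overline w$ almost surely.*

**Theorem 3.5.** *If (A1)–(A4) hold and $L$ is strictly convex, then there are deterministic indices $k_1<k_2<\cdots$ such that $w_{k_j}\rightharpoonup\overline w$ almost surely.*

In [12], Theorem 3.5 has the additional hypothesis that $\nabla L$ is weakly continuous. We avoid it by passing to the limit in a convex function instead of in its gradient.

## 4. Proof of the Main Results

We begin with the numerical recursion.

**Lemma 4.1.** *Let $c,\tau>0$, $\theta\in\,]0,1]$, $t=1-2^{\theta-1}$ and $\eta_k=ck^{-\theta}$. Let $n_0\ge2$ be an integer with $\eta_{n_0}\le1$. If nonnegative numbers $s_k$ satisfy*
$$s_{k+1}\le(1-\eta_k)s_k+\tau\eta_k^2\qquad(k\ge n_0),\tag{4.1}$$
*then (3.1) holds for all $n\ge2n_0$.*

*Proof.* For any level $a\ge0$, inequality (4.1) can be written as
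$$s_{k+1}-\tau a\le(1-\eta_k)(s_k-\tau a)+\tau\eta_k(\eta_k-a).$$
The increasing weight $p(x)=\exp(c\varphi_{1-\theta}(x))$ satisfies $p(k+1)\le e^{\eta_k}p(k)$, so $0\le(1-\eta_k)p(k+1)\le p(k)$. Take positive parts in the last display, multiply by $p(k+1)$, and sum over $n_0\le k\le n$. The terms $p(k)(s_k-\tau a)_+$ telescope, and we obtain
$$s_{n+1}\le\tau a+\frac{p(n_0)}{p(n+1)}\,s_{n_0}+\tau\sum_{k=n_0}^n\frac{p(k+1)}{p(n+1)}\,\eta_k(\eta_k-a)_+ .\tag{4.2}$$

If $\theta<1$, choose $a=c(n/2)^{-\theta}$. Only integers $k<n/2$ contribute to the sum, and they satisfy $k+1\le(n+1)/2$. Since also $n_0\le(n+1)/2$, every remaining ratio in (4.2) is at most
$$\frac{p((n+1)/2)}{p(n+1)}=\exp\Big(-\frac{ct(n+1)^{1-\theta}}{1-\theta}\Big).$$
Together with $\sum_{k=2}^n\eta_k^2\le c^2\varphi_{1-2\theta}(n)$, this gives (3.1).

If $\theta=1$, choose $a=0$. Now $p(x)=x^c$, and (3.1) follows from
$$\sum_{k=n_0}^n\frac{(k+1)^c}{k^2}\le\int_1^n\frac{(2x)^c}{x^2}\,dx=2^c\varphi_{c-1}(n).$$
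Indeed, the $k$-th term is at most the integrand on $[k-1,k]$. For $k\ge3$ this holds because $k+1\le2x$ and $x\le k$. The term $k=2$ occurs only if $c\le n_0=2$, and then the integrand is at least $4^c/4$ on $[1,2]$. ∎

From now on we translate the variable so that $\overline w=0$, and we put
$$f=L-L(0)-\langle g,\cdot\rangle,\qquad h=R-R(0)+\langle g,\cdot\rangle .$$
Both functions are convex and vanish at $0$. Both are nonnegative: $f$ by convexity of $L$, and $h$ by the optimality condition $-g\in\partial R(0)$.

By (1.2), $0\le f(w-\nabla f(w)/\beta)\le f(w)-\|\nabla f(w)\|^2/(2\beta)$. By convexity, $f(w)\le\langle\nabla f(w),w\rangle=\Delta(w)$. Hence
$$\frac1{2\beta}\|\nabla f(w)\|^2\le f(w)\le\Delta(w).\tag{4.3}$$

The next estimate is all we need to know about the algorithm.

**Proposition 4.2.** *Let $R$ be $\nu$-strongly convex, with $\nu\ge0$. All the iterates are square integrable. At each index $n$ at which (A1)–(A3) hold,*
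$$\mathbb E[\|w_{n+1}\|^2\mid\mathcal A_n]\le\|w_n\|^2-\frac{2\lambda_n\gamma_n}{1+2\gamma_n\nu}\big(\nu\|w_n\|^2+\epsilon\Delta(w_n)\big)+\sigma^2\chi_n^2 .\tag{4.4}$$

*Proof.* Put $u_n=w_n-\gamma_n(\mathrm G_n-g)$. The function $\gamma_nh+\frac12\|\cdot-u_n\|^2$ differs by a constant from the one whose minimizer defines $y_n$. Applying (1.1) to this function, and then to $h$, gives
$$\|u_n\|^2\ge2\gamma_nh(y_n)+(1+\gamma_n\nu)\|y_n\|^2\ge(1+2\gamma_n\nu)\|y_n\|^2 .$$
By convexity of the squared norm,
$$\|w_{n+1}\|^2\le(1-\lambda_n)\|w_n\|^2+\frac{\lambda_n}{1+2\gamma_n\nu}\|u_n\|^2 .\tag{4.5}$$
Square integrability follows by induction.

By (A1), $u_n$ has conditional mean $w_n-\gamma_n\nabla f(w_n)$. By (A2), its conditional variance is at most $\gamma_n^2\sigma^2(1+2\alpha_n\|\nabla f(w_n)\|^2+2\alpha_n\|g\|^2)$. Therefore
$$
\begin{aligned}
\mathbb E[\|u_n\|^2\mid\mathcal A_n]
&\le\|w_n\|^2-2\gamma_n\Delta(w_n)+\gamma_n^2(1+2\sigma^2\alpha_n)\|\nabla f(w_n)\|^2+\gamma_n^2\sigma^2(1+2\alpha_n\|g\|^2)\\
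&\le\|w_n\|^2-2\epsilon\gamma_n\Delta(w_n)+\gamma_n^2\sigma^2(1+2\alpha_n\|g\|^2),
\end{aligned}
$$
where the second line uses (4.3) and (A3). Substituting this into the conditional expectation of (4.5) gives (4.4). ∎

*Proof of Theorem 3.2.* Strong convexity of $L$ gives $\Delta(w)\ge\mu\|w\|^2$. For $k\ge n_0$ we have $\gamma_k\le1$, hence $1+2\gamma_k\nu\le(1+\nu)^2$. Moreover $\sigma^2\chi_k^2\le\tau\eta_k^2$, where $\eta_k=ck^{-\theta}$. Taking expectations in (4.4) thus yields (4.1), and Lemma 4.1 applies. ∎

*Proof of Corollary 3.3.* The rates can be read off (3.1), except when $\theta=c=1$. In that case fix $\epsilon'\in\,]\epsilon,1[$. Since $\gamma_k\to0$ and $\alpha_k\le\overline\alpha$, condition (A3) holds with $\epsilon'$ for all large $k$. For such $k$, (4.4) gives
$$s_{k+1}\le\Big(1-\frac{c'}k\Big)s_k+\frac{\tau}{k^2},\qquad c'=\frac{2c_1\underline\lambda(\nu+\mu\epsilon')}{1+2\nu}>c=1 .$$
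Lemma 4.1, with constants $c'$ and $\tau/c'^2$ and a large starting index, gives $s_n=O(1/n)$. ∎

*Proof of Theorems 3.4 and 3.5.* Put $X_n=\|w_n\|^2$ and use (4.4) with $\nu=0$. Taking expectations and summing, we get
$$2\epsilon\sum_n\lambda_n\gamma_n\mathbb E[\Delta(w_n)]\le\mathbb E[X_1]+\sigma^2\sum_n\chi_n^2<+\infty .$$
Since $\sum_n\lambda_n\gamma_n=+\infty$, we have $\liminf_n\mathbb E[\Delta(w_n)]=0$. Choose $k_1<k_2<\cdots$ with $\sum_j\mathbb E[\Delta(w_{k_j})]<+\infty$. Then
$$\Delta(w_{k_j})\to0\quad\text{almost surely}.\tag{4.6}$$

Next fix $m\ge1$ and $\delta>0$. For $n\ge m$, let $B_n=\{\max_{m\le k\le n}X_k>\delta\}\in\mathcal A_n$. Let $Y_n$ equal $\delta$ on $B_n$ and $X_n$ elsewhere. Then $Y_{n+1}-Y_n\le\mathbf 1_{B_n^c}(X_{n+1}-X_n)$, so (4.4) gives $\mathbb E[Y_{n+1}]\le\mathbb E[Y_n]+\sigma^2\chi_n^2$. Since $\delta\,\mathbb P(B_n)\le\mathbb E[Y_n]$ and $Y_m=\min\{X_m,\delta\}$, letting $n\to\infty$ yields
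$$\delta\,\mathbb P\Big(\sup_{n\ge m}X_n>\delta\Big)\le\mathbb E[\min\{X_m,\delta\}]+\sigma^2\sum_{n\ge m}\chi_n^2 .\tag{4.7}$$

Suppose that $L$ is uniformly convex at $0$. Then (4.6) implies $X_{k_j}\to0$ almost surely. With $m=k_j$, the right-hand side of (4.7) tends to $0$, by bounded convergence and (A4). Thus $\mathbb P(\limsup_nX_n>\delta)=0$ for every $\delta>0$, which proves Theorem 3.4.

Suppose instead that $L$ is strictly convex, so that $f$ vanishes only at $0$. Taking $m=1$ and $\delta\to\infty$ in (4.7) shows that $(w_n)$ is almost surely bounded. By (4.3) and (4.6), $f(w_{k_j})\to0$ almost surely. Fix an outcome with both properties. The function $f$ is convex and continuous, hence weakly lower semicontinuous. Every weak sequential cluster point $v$ of the bounded sequence $(w_{k_j})$ therefore satisfies $f(v)=0$, that is, $v=0$. Hence $w_{k_j}\rightharpoonup0$, which proves Theorem 3.5. ∎

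## 5. Conclusion

Once the solution is made a common minimizer of the two terms, the three convergence theorems of [12] follow from the single estimate (4.4). The explicit mean square bound comes from telescoping the excess of the error over a constant level, and the almost sure results come from stopping the error at such a level.

Inequality (4.2) does not depend on the polynomial form of the step-sizes. It holds for any $\eta_k\in[0,1]$ and any positive weights with $(1-\eta_k)p(k+1)\le p(k)$, so it can also be applied to other schedules.
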